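# Small divisors and the limit of bias reduction for location invariant Hill-type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Starting from the location invariant Hill-type estimators of Li, Peng and Nadarajah (2008), we determine how far their bias correction can be carried. The tail is assumed to be $x^{-1/\gamma}$ times a power series in $x^{-1}$ and $x^{-\tau}$, with uniform bounds on the series and with $\gamma\in[\gamma_1,\gamma_2]\subset(0,\infty)$. For almost every known $\tau$, the minimax mean squared error over all estimators is
$$n^{-1}\exp\big\{\gamma_1^{-1}\sqrt{2\ln n/\tau}\big\}$$
up to powers of $\ln n$, and a location and scale invariant Hill-type estimator attains it. The exponent is asymptotically exact if and only if $\tau$ is irrational and $\ln\operatorname{dist}(q\tau,\mathbb Z)=o(q^2)$. Under this condition the same exponent already arises for exceedances of Burr variables whose location and scale vary between observations. If $\tau$ is only known to lie in an interval $[\tau_1,\tau_2]$, the exponent becomes $2\gamma_1^{-1}\sqrt{\ln n/\tau_1}$, with no arithmetic condition.

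## 1. Introduction

This paper gives matching upper and lower bounds for bias-corrected, location invariant estimation of a heavy tail. Let $X_1,\dots,X_n$ be i.i.d. with distribution function (d.f.) $F$, where $1-F$ is regularly varying with index $-1/\gamma<0$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics.

The estimator of Hill (1975) changes when the data are shifted. Fraga Alves (2001) removed this defect by taking two thresholds $k_0<k$ and averaging
$$Y_i=\ln\frac{X_{n-i,n}-X_{n-k,n}}{X_{n-k_0,n}-X_{n-k,n}},\qquad i=0,\dots,k_0-1.\tag{1.1}$$
Li, Peng and Nadarajah (2008) combined this with the construction of Caeiro and Gomes (2002) and studied
$$\widehat\gamma_n^{(\alpha)}(k_0,k)=\frac{\Gamma(\alpha)}{M_n^{(\alpha-1)}}\Big(\frac{M_n^{(2\alpha)}}{\Gamma(2\alpha+1)}\Big)^{1/2},\qquad M_n^{(\alpha)}=\frac1{k_0}\sum_{i=0}^{k_0-1}Y_i^\alpha.\tag{1.2}$$
Their Theorem 2.2 exhibits two bias terms. One is proportional to $(k_0/k)^\gamma$ and comes from the shift. The other involves $(k_0/k)^{-\rho}$, where $\rho<0$ is the second order parameter. A value $\alpha_0(\gamma)$ of the tuning parameter cancels the first. If the expansion is continued for a Burr law, the powers $i\gamma+j|\rho|$ appear, and one may try to cancel these too. Our question is where this process must stop.

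Much is known when finitely many terms are treated. Hall and Welsh (1984) and Drees (1998, 2001) proved minimax bounds when the departure from a Pareto tail is restricted only in size. A power envelope then gives a mean squared error (MSE) of order $n^{-\delta}$ with $\delta<1$. Feuerverger and Hall (1999), Beirlant et al. (1999) and Caeiro et al. (2005) remove the leading term. The closest work is Zhou (2026), who removes any fixed number of terms whose exponents are multiples of $\rho$. That paper uses the Müntz distance formula to show that the local cost grows without bound with the number of terms. We know of no determination of the risk for an infinite expansion generated by two exponents.

We consider tails of the form
$$1-F(x)=x^{-1/\gamma}H(x^{-1},x^{-\tau})\quad\text{for large }x,\tag{1.3}$$
where $H$ is analytic at the origin and $H(0,0)>0$. This family is closed under changes of location and scale. It contains the Pareto, Fréchet and Burr laws used by Li, Peng and Nadarajah. For a Burr law with $\tau\ne1$ one has $\tau=-\rho/\gamma$.

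Over uniformly bounded classes of such tails, the answer depends on the arithmetic of $\tau$. For rational $\tau$ the exponents $i+j\tau$ lie on a lattice, and the parametric rate is reached up to logarithms. For almost every $\tau$ the minimax MSE is larger by a factor $\exp(c\sqrt{\ln n})$, and we find $c$. We also characterize the $\tau$ for which this constant is correct.

Several tools come from elsewhere.

- Kernel versions of Hill's estimator go back to Csörgő, Deheuvels and Mason (1985).
- Our kernels are built from products like those of Newman (1964). Their zeros follow a constrained equilibrium measure in the sense of Rakhmanov (1996).
- The lower bounds use Müntz–Legendre polynomials (Borwein and Erdélyi, 1995). The size of their coefficients is decisive; compare Trefethen (2022).
- Coman and Poletsky (2010) showed that Diophantine approximation governs a different extremal problem for exponential sums with frequencies $i+j\tau$. We count small divisors as they do.
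- For unknown $\tau$ we combine estimators designed for pairs of models, as in Juditsky and Nemirovski (2020).

Section 2 defines the estimators and states the results. Section 3 compares them with (1.2) on familiar models. Section 4 contains the proofs.

## 2. The main results

Fix $0<\gamma_1<\gamma_2$, $x_0>0$ and $p_0\in(0,1]$. For $\tau>0$, let $\mathcal F(\tau)$ consist of the d.f.s with $1-F(x_0)\ge p_0$ that have a density $f$ on $(x_0,\infty)$ satisfying
$$\frac{xf(x)}{1-F(x)}=\frac1\gamma\Big\{1+\sum_{i+j\ge1}c_{ij}\Big(\frac x{x_0}\Big)^{-i-j\tau}\Big\},\qquad\sum_{i+j\ge1}|c_{ij}|\le\frac12,\qquad\gamma\in[\gamma_1,\gamma_2].\tag{2.1}$$
Here $i,j$ are nonnegative integers. Logarithmic differentiation shows that every $F$ in (1.3) satisfies the first two conditions once $x_0$ is large enough. Put
$$S(\tau)=\{i+j\tau:i+j\ge1\},\qquad\mathcal R_n(\mathcal G)=\inf_{\widehat\gamma}\sup_{F\in\mathcal G}E_F(\widehat\gamma-\gamma)^2.$$
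The infimum is over all estimators, invariant or not. We write $\|x\|$ for the distance from $x$ to $\mathbb Z$.

Our estimators use the statistics (1.1) with $k=\lfloor n/\ln n\rfloor$ and $k_0=\lfloor n/(\ln n)^2\rfloor$. Let $b=1+1/\gamma_1$. For $T\ge0$ and a multiset $Z\subset(0,\infty)$ with $\sum_{z\in Z}1/z<\infty$, define
$$\Phi(s)=\frac{e^{-Ts}}{(1+s/b)^3}\prod_{z\in Z}\frac{1-s/z}{1+s/\max(z,b)},\qquad K(y)=\frac1{2\pi}\int_{-\infty}^\infty e^{\mathrm iuy}\Phi(\mathrm iu)\,du.\tag{2.2}$$
We estimate $a=1/\gamma$ by
$$\widehat a_n(Z,T)=\sum_{i=0}^{k_0-1}K(Y_i)\ln\frac{i+2}{i+1}.\tag{2.3}$$
An estimate of $a$ is turned into an estimate of $\gamma$ by projecting it on $[1/\gamma_2,1/\gamma_1]$ and taking the reciprocal. If the denominator in (1.1) vanishes, we report $\gamma_1$. All these estimators are location and scale invariant.

The zeros are chosen with the help of the measure
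$$\mu_{\kappa,R}(dx)=\kappa\Big(x-\sqrt{(x^2-R^2)_+}\Big)\,dx,\qquad x>0.\tag{2.4}$$
Given $t>0$, set $\kappa=1/t$ and
$$R=\pi^{-1}\sqrt{2\ln n/\kappa}+B\ln\ln n,\tag{2.5}$$
where $B$ is a constant. Let $Z[t]$ consist of the numbers $i+jt\in(0,R]$, with multiplicity, and the points $z_1,z_2,\dots$ defined by $\mu_{\kappa,R}(R,z_l]=l$. The first group cancels the bias terms with exponents up to $R$. The second holds all remaining terms below a common level. Let $\widehat\gamma_n^{[\tau]}$ be the estimator obtained from $\widehat a_n(Z[\tau],0)$.

**Theorem 2.1.** *Let $\tau>0$, and let $B$ be large enough, depending only on $\tau$. There is a constant $C$ such that, for all large $n$ and all $F\in\mathcal F(\tau)$,*
$$E_F\big(\widehat\gamma_n^{[\tau]}-\gamma\big)^2\le\frac{(\ln n)^C}n\exp\Big\{\frac1\gamma\sqrt{\frac{2\ln n}\tau}\Big\}.$$

The next theorem says when this can be improved. Write
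$$L_n(\tau)=\frac1{\gamma_1}\sqrt{\frac{2\ln n}\tau}.$$

**Theorem 2.2.** *Let $\mathcal R_n=\mathcal R_n(\mathcal F(\tau))$.*

*(i) If $\tau$ is irrational and $\ln(1/\|q\tau\|)=O(q\ln q)$ as the integer $q\to\infty$, then*
$$\ln(n\mathcal R_n)=L_n(\tau)+O(\ln\ln n).$$

*(ii) The relation $\ln(n\mathcal R_n)\sim L_n(\tau)$ holds if and only if*
$$\tau\text{ is irrational and }\ \ln(1/\|q\tau\|)=o(q^2).\tag{2.6}$$

*(iii) If $\tau$ is rational, then $\mathcal R_n\le(\ln n)^C/n$ for some $C$ and all large $n$.*

The hypothesis of (i) holds for every irrational number that is not a Liouville number. It therefore holds for almost every $\tau$ and for every algebraic irrational.

The full class (2.1) is not needed for the leading term of the lower bound. Let $\xi$ have the Burr tail $(1+x^\tau)^{-1/(\gamma\tau)}$ with $\gamma\in[\gamma_1,\gamma_2]$. Let $(m,\sigma)$ be independent of $\xi$, with an arbitrary law on $[0,1]\times(0,1]$. Denote by $\mathcal B(\tau)$ the set of conditional laws of $m+\sigma\xi$ given $m+\sigma\xi>x_0$.

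**Theorem 2.3.** *If $x_0$ is large enough, depending on $\tau$ and $\gamma_1$, then $\mathcal B(\tau)\subset\mathcal F(\tau)$. If (2.6) also holds, then*
$$\ln\big(n\mathcal R_n(\mathcal B(\tau))\big)\sim L_n(\tau).$$

Finally, suppose we only know that $\tau\in[\tau_1,\tau_2]$, where $0<\tau_1<\tau_2$. Define $Z[t,t']$ like $Z[t]$, but with $\kappa=1/t+1/t'$ and with both families $i+jt$ and $i+jt'$ in $(0,R]$. Let $\widehat\gamma_n^*$ be obtained from
$$\min_t\max_{t'}\widehat a_n(Z[t,t'],0),\tag{2.7}$$
where $t,t'$ range over the grid $(\tau_1+n^{-1}\mathbb Z)\cap[\tau_1,\tau_2]$.

**Theorem 2.4.** *Let $B$ be large enough, depending only on $\tau_1,\tau_2$. There is a constant $C$ such that, for all large $n$, all $\tau\in[\tau_1,\tau_2]$ and all $F\in\mathcal F(\tau)$,*
$$E_F(\widehat\gamma_n^*-\gamma)^2\le\frac{(\ln n)^C}n\exp\Big\{\frac1\gamma\sqrt{2\Big(\frac1\tau+\frac1{\tau_1}\Big)\ln n}\Big\}.$$
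*Moreover,*
$$\ln\Big(n\mathcal R_n\Big(\bigcup_{\tau_1\le\tau\le\tau_2}\mathcal F(\tau)\Big)\Big)=\sqrt2\,L_n(\tau_1)+O(\ln\ln n).$$

## 3. Comparison for some familiar models

The Pareto and Student laws satisfy (1.3) for every $\tau$. The Fréchet law satisfies it with $\tau=1/\gamma$, and the Burr$(\tau,\beta)$ law, with tail $(1+x^\tau)^{-\beta}$, with its own $\tau$. At each of these laws, under any shift and scaling, Theorem 2.4 gives an MSE of at most $n^{-1+o(1)}$. This requires only that $\gamma$ and $\tau$ lie in the chosen intervals.

For comparison, take Burr$(2,1)$ and Burr$(\sqrt2,\sqrt2)$. Both have $\gamma=1/2<-\rho$. For fixed $\alpha\ne\alpha_0$, Theorem 2.3 of Li, Peng and Nadarajah (2008) gives (1.2) an optimal asymptotic MSE of order $k^{-1/2}$ in both cases. Table 1 shows that the classes around these two laws behave quite differently.

**Table 1.** *Minimax risk for $\gamma_1=1/2$, up to powers of $\ln n$.*

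| Information on $\tau$ | $\mathcal R_n$ |
|---|---|
| $\tau=2$ | at most $n^{-1}$ |
| $\tau=\sqrt2$ | $n^{-1}\exp(2^{5/4}\sqrt{\ln n})$ |
| $\tau\in[\sqrt2,2]$ | $n^{-1}\exp(2^{7/4}\sqrt{\ln n})$ |

The lower bounds apply to every data-driven choice of $\alpha$, $k_0$ and $k$ in (1.2), and to every further bias correction. They are worst-case bounds over a class. They do not apply to a Burr law with one common unknown location and scale, which is a parametric model.

The results are asymptotic. We have not optimized the logarithmic factors, which may dominate at practical sample sizes, and we report no simulations.

## 4. Proofs

Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. The numbers $n$ and $R$ are large, and $\kappa$ stays in a compact subset of $(0,\infty)$. Put
$$\mu=\mu_{\kappa,R},\qquad\lambda=\frac{\pi^2\kappa R^2}4,\qquad g(x,y)=\ln\frac{x+y}{|x-y|}\ge0.$$
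The density of $\mu$ is at most $\kappa\min(x,R^2/x)$. For $x\ge R$ it is at least $\kappa R^2/(2x)$.

**Lemma 4.1.** *We have $\int y^{-1}\mu(dy)=\pi\kappa R/2$. Also $\int g(x,y)\,\mu(dy)\le\lambda$ for all $x>0$, with equality for $x\ge R$.*

*Proof.* Direct integration gives $\mu=\kappa\int_0^Rr\,\mu_r\,dr$, where $\mu_r(dy)=1_{\{y>r\}}(y^2-r^2)^{-1/2}dy$. The substitution $y=r/\sin\phi$ turns $\mu_r$ into $d\phi/\sin\phi$ on $(0,\pi/2)$. Hence $\int y^{-1}d\mu_r=\pi/(2r)$, which proves the first claim.

For $|u|<1$,
$$\int_0^{\pi/2}\ln\frac{1+u\sin\phi}{1-u\sin\phi}\,\frac{d\phi}{\sin\phi}=\pi\arcsin u,$$
since both sides vanish at $0$ and have derivative $\pi(1-u^2)^{-1/2}$. The identity extends analytically to the upper half-plane. Take real parts at $u=x/r+\mathrm i\varepsilon$ and let $\varepsilon\downarrow0$. Monotone convergence gives
$$\int g(x,y)\,\mu_r(dy)=\pi\arcsin\min(x/r,1).$$
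Integration in $r$ finishes the proof. □

We say that a multiset $Z\subset[c,\infty)$ *follows* $\mu$ if
$$\big|\#(Z\cap(0,x])-\mu(0,x]\big|\le C\min(1+x,R)\qquad(x>0).\tag{4.1}$$

**Lemma 4.2.** *If $Z$ follows $\mu$, then*
$$\sum_z\frac1z=\frac{\pi\kappa R}2+O(\ln R),\qquad\sum_z\frac1{z^2}=O(\ln R),\qquad\sum_{z>W}\frac1z=O\Big(\frac{R^2}W\Big)\quad(W\ge R).\tag{4.2}$$
*For every $x>0$ and $V\ge\ln R$,*
$$\Big|\sum_z\min\{g(x,z),V\}-\int g(x,y)\,\mu(dy)\Big|\le CRV.\tag{4.3}$$

*Proof.* Integration by parts, (4.1) and the upper bound on the density give (4.2).

The set $J_v=\{y:g(x,y)>v\}$ is the interval $(x\tanh\frac v2,\,x\coth\frac v2)$. The sum in (4.3) equals $\int_0^V\#(Z\cap J_v)\,dv$, and the integral equals $\int_0^\infty\mu(J_v)\,dv$. By (4.1), the integrands differ by at most $CR$. The remaining part is
$$\int_V^\infty\mu(J_v)\,dv\le2\kappa R^2\int_V^\infty\ln\coth\frac v2\,dv\le CR^2e^{-V}\le CR.\qquad\square$$

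Call $Z$ *admissible* if $Z\subset[c,\infty)$, $\sum1/z<\infty$, and at most $C$ of its points lie below $b$. Every $Z$ that follows $\mu$ is admissible.

**Lemma 4.3.** *Let $Z$ be admissible. Then $K$ is real, continuously differentiable and zero on $(-\infty,0]$. Both $K$ and $K'$ decay exponentially, and $\int_0^\infty K(y)e^{-sy}dy=\Phi(s)$ for $s\ge0$. For $0<a'\le b$ and $x>0$,*
$$\int_0^\infty K'(y)^2e^{a'y}dy\le C\exp\Big\{a'T+2a'\sum z^{-1}+C\sum z^{-2}\Big\},\tag{4.4}$$
$$|\Phi(x)|\le C\exp\Big\{-Tx-\sum_zg(x,z)\Big\}.\tag{4.5}$$

*Proof.* The function $\Phi$ is analytic for $\operatorname{Re}s>-b$. On $\operatorname{Re}s\ge-a'/2$, each factor with $z<b$ is bounded by a constant. Each factor with $z\ge b$ satisfies
$$\Big|\frac{z-s}{z+s}\Big|\le\frac{z+a'/2}{z-a'/2}\le\exp\Big(\frac{a'}z+\frac C{z^2}\Big).$$
Thus, on this half-plane,
$$|\Phi(s)|\le C(1+|s|)^{-3}\exp\Big\{a'T/2+a'\sum z^{-1}+C\sum z^{-2}\Big\}.$$
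The line of integration in (2.2) may therefore be moved to any $\operatorname{Re}s\ge-b/2$. This gives the first assertions. Plancherel's theorem on $\operatorname{Re}s=-a'/2$ gives (4.4).

At $s=x>0$, a factor with $z\ge b$ has modulus $e^{-g(x,z)}$. A factor with $z<b$ has modulus at most $(b/z)e^{-g(x,z)}$. This proves (4.5). □

**Lemma 4.4.** *Let $F\in\mathcal F(\tau)$, $a=1/\gamma$ and $a'=a+1/\ln n$. There are an event $\mathcal E_n$ and a random variable $\Delta_n$ with*
$$P(\mathcal E_n^c)\le Ce^{-ck_0},\qquad E(\Delta_n^21_{\mathcal E_n})\le C(\ln n)^3/n,$$
*such that on $\mathcal E_n$, simultaneously for all admissible $Z$ and all $T\ge0$,*
$$|\widehat a_n(Z,T)-a|\le C\Delta_n\exp\Big\{\frac{a'T}2+a'\sum z^{-1}+C\sum z^{-2}\Big\}+C\sup_{s\in S(\tau)}|\Phi(s)|.$$
*The constants are uniform for $\tau$ in compact subsets of $(0,\infty)$.*

*Proof.* Write $X_i=F^{\leftarrow}(1-U_i)$ with independent uniform $U_i$, and set
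$$\mathcal E_n=\{k/(2n)<U_{k+1,n}<2k/n,\ U_{k_0+1,n}<2k_0/n\}.$$
Binomial tail bounds give the estimate of $P(\mathcal E_n^c)$. Put $v=X_{n-k,n}$ and $w=X_{n-k_0,n}-v$. By (2.1),
$$1-F(3x)\ge3^{-3/(2\gamma_1)}(1-F(x))\qquad(x\ge x_0).$$
Since $k/n\to0$ and $k_0/k\to0$, on $\mathcal E_n$ we have $v\ge x_0$ and $w\ge2v$ for large $n$.

Condition on $U_{k+1,n}$ and $U_{k_0+1,n}$. The $Y_i$ are then an ordered i.i.d. sample with hazard rate
$$h(y)=a\sum_{i,j\ge0}c_{ij}\Big(\frac{x_0}w\Big)^{i+j\tau}e^{-(i+j\tau)y}\Big(1+\frac vwe^{-y}\Big)^{-i-j\tau-1},\qquad c_{00}=1.$$
Expand the last factor, using $(1-v/w)^{-1}\le2$ and $x_0\le w-v$. This gives
$$h(y)=a+\sum_{s\in S(\tau)}e_se^{-sy},\qquad\sum_s|e_s|\le2a.\tag{4.6}$$
In particular $\Lambda(y)=\int_0^yh\le ay+C$.

Let $N(y)=\#\{i:Y_i>y\}$ and $\widehat\Lambda(y)=\ln\{(k_0+1)/(N(y)+1)\}$. Then $\widehat a_n=\int K\,d\widehat\Lambda$. Since $\Phi(0)=1$, integration by parts yields
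$$\widehat a_n-a=-\int_0^\infty K'(y)\{\widehat\Lambda(y)-\Lambda(y)\}\,dy+\sum_se_s\Phi(s).$$
The Cauchy–Schwarz inequality and (4.4) give the asserted bound with
$$\Delta_n^2=\int_0^\infty(\widehat\Lambda-\Lambda)^2e^{-a'y}dy.$$

Conditionally, $N(y)$ is binomial with parameters $k_0$ and $p=e^{-\Lambda(y)}$. From $(\ln u)^2\le u+u^{-1}-2$ and $E(N+1)^{-1}\le\{(k_0+1)p\}^{-1}$ we obtain
$$E(\widehat\Lambda(y)-\Lambda(y))^2\le\frac{k_0p+1}{(k_0+1)p}-1\le\frac1{(k_0+1)p}\le\frac{Ce^{ay}}{k_0}.$$
Integration gives $E(\Delta_n^21_{\mathcal E_n})\le C\ln n/k_0$. □

The projection step multiplies the error by at most $\gamma_2^2$, and the projected estimators are bounded on $\mathcal E_n^c$. Hence, if $T+\sum1/z=O(\ln n)$ and $\sum z^{-2}=O(\ln\ln n)$, the estimator $\widehat\gamma$ obtained from $\widehat a_n(Z,T)$ satisfies
$$E_F(\widehat\gamma-\gamma)^2\le\frac{(\ln n)^C}n\exp\Big\{\frac1\gamma\Big(T+2\sum z^{-1}\Big)\Big\}+C\sup_{s\in S(\tau)}|\Phi(s)|^2.\tag{4.7}$$

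For the lower bounds we use Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2). Suppose two laws have indices differing by $\delta$ and squared Hellinger distance $d^2=\int(\sqrt{f_0}-\sqrt{f_1})^2$. Then every estimator has MSE at least
$$\tfrac18\delta^2(1-d^2/2)^{2n}\tag{4.8}$$
at one of them. Also, $d^2$ is at most the Kullback–Leibler divergence. Write $\|u\|_a^2=\int_0^\infty u(y)^2e^{-ay}dy$.

**Lemma 4.5.** *Let $a=1/\gamma_1$, and let $Z\subset[c,\infty)$ be a finite set of distinct points. Put $P=\prod_{z\in Z}(1+a/z)$.*

*(a) There is a function $\varphi(y)=P+\sum_zd_ze^{-zy}$ with*
$$\|\varphi\|_a^2=\frac1a,\qquad\Big\|\int_0^{\,\cdot}\varphi\Big\|_a\le C,\qquad|d_z|\le2P\exp\sum_{z'\ne z}g(z,z').$$

*(b) Let $Z$ depend on $n$ and be the disjoint union of $Z_0\subset S(t_0)$ and $Z_1\subset S(t_1)$. If $P+\sum|d_z|=o(\sqrt n)$, then*
$$\mathcal R_n(\mathcal F(t_0)\cup\mathcal F(t_1))\ge cP^2/n.$$

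*Proof.* (a) Let $\varphi$ have Laplace transform
$$\frac1s\prod_z\frac{z+a-s}{z+s}.$$
The product has modulus one on $\operatorname{Re}s=a/2$, so Plancherel's theorem gives both norm statements. The residue at $0$ is $P$. The residue at $-z$ is
$$d_z=-\Big(2+\frac az\Big)\prod_{z'\ne z}\frac{z'+z+a}{z'-z}.$$
The bound on $d_z$ follows from $z'+z+a\le(z'+z)(1+a/z')$.

(b) Put $\varepsilon=n^{-1/2}$. Let $F_0,F_1$ be the laws on $(x_0,\infty)$ under which $\ln(X/x_0)$ has the hazard rates
$$h_0=a+\varepsilon\sum_{z\in Z_0}d_ze^{-zy},\qquad h_1=a-\varepsilon P-\varepsilon\sum_{z\in Z_1}d_ze^{-zy}.$$
For large $n$, $F_0\in\mathcal F(t_0)$ and $F_1\in\mathcal F(t_1)$. Their indices differ by at least $\gamma_1^2\varepsilon P$. Moreover $h_0-h_1=\varepsilon\varphi$, $h_1\ge a/2$ and $e^{-\int_0^yh_0}\le Ce^{-ay}$. The Kullback–Leibler divergence is
$$\int_0^\infty\Big(h_0\ln\frac{h_0}{h_1}+h_1-h_0\Big)e^{-\int_0^yh_0}dy\le C\int_0^\infty\frac{(h_0-h_1)^2}{h_1}e^{-ay}dy\le\frac Cn.$$
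Now apply (4.8). □

The arithmetic of $\tau$ enters through the coefficients $d_z$. For irrational $\tau$ put
$$\omega(Q)=\max_{1\le q\le Q}\frac1q\ln\frac1{\|q\tau\|}.$$

**Lemma 4.6.** *For irrational $\tau$ there is a set $Z^\tau\subset S(\tau)$ of distinct points $i+j\tau$, all with $j<R/\tau$, that follows $\mu_{1/\tau,R}$. The constants in (4.1) are uniform for $\tau$ in compact subsets of $(0,\infty)$. For each $z\in Z^\tau\cap(0,R^2]$,*
$$\sum_{z'\in Z^\tau\cap(0,R^2],\ z'\ne z}g(z,z')\le\lambda+CR\{\ln R+\omega(R/\tau)\}.\tag{4.9}$$

*Proof.* For each integer $l\ge0$ let $n_l=\lfloor\mu(0,l+1]\rfloor-\lfloor\mu(0,l]\rfloor$. Then $n_l-1<\min(l+1,R)/\tau$. So for each $j=0,\dots,n_l-1$ there is exactly one $i\ge0$ with $i+j\tau\in(l,l+1]$. Let $Z^\tau$ consist of all these points. The discrepancy in (4.1) is at most $1$ at integers and at most $n_l+2$ on $(l,l+1]$. Hence $Z^\tau$ follows $\mu$.

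Put $Q=R/\tau$ and $V=\ln(4R^2Q)$. By Lemmas 4.1 and 4.2, the sum of $\min\{g(z,z'),V\}$ is at most $\lambda+CR\ln R$. For $z,z'\le R^2$,
$$(g(z,z')-V)_+\le\ln^+\frac1{2Q|z-z'|}.$$
The difference $z-z'$ is an integer plus $q\tau$, with $|q|<Q$. For each $q\ne0$ at most one $z'$ contributes, and for $q=0$ none does. The total excess over $V$ is thus at most
$$2\sum_{1\le q\le Q}\ln^+\frac1{2Q\|q\tau\|}.$$

Suppose that $q$ and $q'$ both contribute to this sum. Let $p,p'$ be the integers nearest to $q\tau,q'\tau$. Then
$$|pq'-p'q|\le q'\|q\tau\|+q\|q'\tau\|<1.$$
So all these fractions $p/q$ equal one reduced fraction $p_*/q_*$. There are at most $Q/q_*$ of them, and each has $\|q\tau\|\ge\|q_*\tau\|$. The excess is therefore at most $2Q\omega(Q)$. □

*Proof of Theorem 2.1.* The number of pairs $(i,j)$ with $i+j\tau\le x$ is $x^2/(2\tau)+O(1+x)$. Hence $Z[\tau]$ follows $\mu$.

The function $\Phi$ vanishes on $S(\tau)\cap(0,R]$. For $x>R$, Lemma 4.1, (4.3) with $V=\ln R$, and (4.5) give
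$$|\Phi(x)|\le C\exp(-\lambda+CR\ln R)\le Cn^{-1/2}.\tag{4.10}$$
The last step holds for large $B$, because (2.5) implies $\lambda-\frac12\ln n\ge cB\sqrt{\ln n}\,\ln\ln n$. By (4.2),
$$2\sum z^{-1}=\sqrt{2\kappa\ln n}+O(\ln\ln n).\tag{4.11}$$
The theorem follows from (4.7). □

*Proof of Theorem 2.2.* **Lower bound under (2.6).** Condition (2.6) implies $\omega(Q)=o(Q)$. Put
$$R_0=\pi^{-1}\sqrt{2\tau\ln n},\qquad R=R_0-B'\{\ln R_0+\omega(R_0/\tau)\},$$
with a large constant $B'$. Then $R\sim R_0$, and the value of $\lambda$ at $R_0$ is $\frac12\ln n$.

Apply Lemma 4.5 to $Z=Z^\tau\cap(0,R^2]$, which has $O(R^2\ln R)$ points. By (4.2),
$$2\ln P=\frac{\pi R}{\gamma_1\tau}+O(\ln R).$$
By (4.9),
$$\ln\Big(P+\sum|d_z|\Big)\le\lambda+CR\{\ln R+\omega(R/\tau)\}\le\tfrac12\ln n-R_0$$
when $B'$ is large enough. Lemma 4.5(b), with $Z_0$ empty, gives
$$\ln(n\mathcal R_n)\ge L_n(\tau)-C\{\ln\ln n+\omega(R_0/\tau)\}.$$
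Under the hypothesis of (i), $\omega(Q)=O(\ln Q)$. Together with Theorem 2.1, this proves (i) and the sufficiency in (ii).

**Rational $\tau$.** If $\tau=p/q$, take $Z=q^{-1}\mathbb Z\cap(0,\ln n]$ and $T=1$. Then $\Phi$ vanishes on $S(\tau)\cap(0,\ln n]$, and $|\Phi|\le C/n$ beyond $\ln n$ by (4.5). Since $\sum1/z=O(\ln\ln n)$, (4.7) proves (iii).

**Necessity in (ii).** By (iii), we may assume that $\tau$ is irrational and that $\|q\tau\|\le e^{-\eta q^2}$ for some $\eta>0$ and infinitely many $q$. We work along these $q$. The idea is that one zero can now suppress several nearly equal exponents.

Fix an integer $A\ge4\tau$ and put
$$\kappa=\frac1\tau,\qquad R=Aq,\qquad R'=\frac{A^2q}{4\tau},\qquad T=\frac{\eta q^2}{R'},\qquad n=\lfloor e^{2\lambda+\eta q^2}\rfloor.$$
The density of $\mu$ is at least $q$ on $[R,2R']$. Subtracting $q$ times Lebesgue measure on this interval from $\mu|_{(R,\infty)}$ leaves a positive measure $\mu'$. Let $Z$ consist of

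- the points of $S(\tau)\cap(0,R]$;
- the points of $q^{-1}\mathbb Z\cap[R,2R']$;
- the points where the distribution function of $\mu'$ first reaches $1,2,\dots$.

Then $Z$ follows $\mu$, and $\Phi$ vanishes on $S(\tau)\cap(0,R]$.

Let $s=i+j\tau\in(R,R']$, and let $p$ be the integer nearest to $q\tau$. The point $z=i+jp/q$ satisfies $|s-z|\le se^{-\eta q^2}/(\tau q)$. For large $q$ this is less than $1/q$. Since $R$ is an integer, it follows that $z\in Z$, and $g(s,z)\ge\eta q^2$. Hence, by (4.3),
$$\sum_{z'}g(s,z')\ge\lambda+\eta q^2-CR\ln R.$$
For $s>R'$, the extra term $\eta q^2$ is supplied by $Ts$. So (4.5) gives $\sup_{S(\tau)}|\Phi|\le n^{-1/2}$ for large $q$. By (4.7),
$$\gamma_1\ln(n\mathcal R_n)\le q\Big(\frac{\pi A}\tau+\frac{4\tau\eta}{A^2}\Big)+O(\ln q).$$
On the other hand,
$$\gamma_1L_n(\tau)\sim q\sqrt{\frac{\pi^2A^2}{\tau^2}+\frac{2\eta}\tau}=q\Big(\frac{\pi A}\tau+\frac\eta{\pi A}+O(A^{-3})\Big).$$
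Choosing $A$ large shows that $\liminf\ln(n\mathcal R_n)/L_n(\tau)<1$. □

*Proof of Theorem 2.3.* **The inclusion.** Put $a=1/\gamma$, $v=\sigma^\tau$ and $x=x_0e^y$. Define
$$\psi_a(y;m,v)=\Big(1-\frac mx\Big)^{-a-1}\{1+v(x-m)^{-\tau}\}^{-a/\tau-1}=\sum_{i,j\ge0}w_{ij}m^iv^je^{-(i+j\tau)y}.$$
Here
$$w_{ij}=(-1)^i\binom{-a/\tau-1}j\binom{-a-1-j\tau}ix_0^{-i-j\tau},\qquad|w_{ij}|\ge x_0^{-i-j\tau}.$$
Under a law in $\mathcal B(\tau)$, the variable $\ln(X/x_0)$ has density proportional to $e^{-ay}\int\psi_a\,d\Pi$, where $\Pi$ is $v^{a/\tau}$ times the law of $(m,v)$. Conversely, every nonzero finite measure $\Pi$ with compact support in $[0,1]\times(0,1]$ arises in this way, up to a constant factor.

As $x_0\to\infty$,
$$\sum_{i,j\ge0}2^{i+j}|w_{ij}|=(1-2/x_0)^{-a-1}\{1-2(x_0-2)^{-\tau}\}^{-a/\tau-1}\to1.$$
Choose $x_0$ so large that, for all $a\le1/\gamma_1$,
$$\sum_{i+j\ge1}2^{i+j}|w_{ij}|\le\frac15.\tag{4.12}$$
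The hazard rate of $\ln(X/x_0)$ is then $a(1+u_1)/(1+u_2)$, where $u_1,u_2$ are series in $e^{-sy}$, $s\in S(\tau)$, with absolute coefficient sums at most $1/5$. The absolute coefficient sum is submultiplicative, so that of $(1+u_1)/(1+u_2)-1$ is at most $1/2$. Thus $\mathcal B(\tau)\subset\mathcal F(\tau)$, and Theorem 2.1 gives the upper bound.

**A target function.** Now let $a=1/\gamma_1$ and $\varepsilon=n^{-1/2}$. Fix $\eta\in(0,1)$ and put
$$R=(1-\eta)\pi^{-1}\sqrt{2\tau\ln n},\qquad D=\lceil R^{3/2}\rceil,\qquad N=\lceil\ln n\rceil.$$
Apply Lemma 4.5(a) to $Z=Z^\tau\cap(0,D]$. By (4.2), (4.9) and (2.6),
$$2\ln P\sim(1-\eta)L_n(\tau),\qquad\varepsilon\Big(P+\sum|d_z|\Big)\le n^{-c},\tag{4.13}$$
where $c>0$ depends on $\eta$. Set
$$\theta=\varepsilon P,\qquad\Psi(y)=\varepsilon\sum_zd_z\frac{1-e^{-zy}}z.$$
Since $\theta y+\Psi(y)=\varepsilon\int_0^y\varphi$, we have
$$\|\theta y+\Psi\|_a\le C\varepsilon,\qquad\|\Psi\|_a\le C\theta.\tag{4.14}$$

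Let $p(y)=\psi_a(y;0,1)$ and $\ell(y)=\tau^{-1}\ln(1+x^{-\tau})$. By (4.12), $x_0^{-\tau}\le1/10$. So $p$ and $p\ell$ are power series in $e^{-\tau y}$ with coefficients $O(2^{-j})$. Truncate both after degree $D$, and let $u$ be the function obtained from $p\Psi-\theta p\ell$ in this way. Then
$$u=\sum_{i,j\le2D}u_{ij}e^{-(i+j\tau)y},\qquad\sum|u_{ij}|\le Cn^{-c},$$
$$\|u-p(\Psi-\theta\ell)\|_a\le C\theta2^{-D}\le C\varepsilon.\tag{4.15}$$

**Realizing the target by a mixture.** Markov's inequality says that $\max_{[0,1]}|r'|\le2N^2\max_{[0,1]}|r|$ for polynomials $r$ of degree at most $N$. It implies
$$\frac{|r^{(i)}(0)|}{i!}\le(2N^2)^i\max_{[0,1]}|r|\le2(2N^2)^i\max_{[1/(4N^2),1]}|r|.$$
By the Hahn–Banach theorem, there is a signed measure $\nu_i$ on $[1/(4N^2),1]$ of total variation at most $2(2N^2)^i$ with $\int t^l\,d\nu_i=1_{\{l=i\}}$ for $0\le l\le N$. Put
$$\nu=\sum_{i,j\le2D}\frac{u_{ij}}{w_{ij}}\,\nu_i\otimes\nu_j.$$
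Its total variation satisfies $\|\nu\|_{TV}\le e^{CD\ln N}n^{-c}\le1/P$ for large $n$. By the moment conditions and (4.12),
$$\sup_y\Big|\int\psi_a\,d\nu-u\Big|\le2^{-N}\|\nu\|_{TV}\le\varepsilon.\tag{4.16}$$

Write $\nu=\nu^+-\nu^-$ and $a_1=a-\theta$, and define
$$f_0=e^{-ay}\Big(p+\int\psi_a\,d\nu^-\Big),\qquad f_1=e^{-a_1y}\Big(\psi_{a_1}(y;0,1)+\int\psi_{a_1}d\nu^+\Big).$$
After normalization these give two members of $\mathcal B(\tau)$ whose indices differ by at least $\gamma_1^2\theta$. We have
$$e^{ay}(f_1-f_0)=p\big(e^{\theta(y+\ell)}-1\big)+\int\big(e^{\theta y}\psi_{a_1}-\psi_a\big)d\nu^++\int\psi_a\,d\nu.$$
The first term is $p\theta(y+\ell)+O(\theta^2(1+y)^2e^{\theta y})$. The second is $O(\theta\|\nu\|_{TV}(1+y)e^{\theta y})$. Both $\theta^2$ and $\theta\|\nu\|_{TV}$ are at most $\varepsilon$. By (4.15) and (4.16), the right side therefore differs from $p(\theta y+\Psi)$ by $O(\varepsilon)$ in the norm $\|\cdot\|_a$.

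Since $f_0\ge\frac45e^{-ay}$, (4.14) gives
$$\int(\sqrt{f_1}-\sqrt{f_0})^2\le\int\frac{(f_1-f_0)^2}{f_0}\le\frac Cn.$$
Normalization changes this bound only by a constant factor, because $\int f_0\ge c$. Now (4.8) yields $\mathcal R_n(\mathcal B(\tau))\ge cP^2/n$. Use (4.13) and let $\eta\downarrow0$. □

*Proof of Theorem 2.4.* **Upper bound.** Let $t_*$ be the grid point with $t_*\le\tau<t_*+1/n$. Write $\widehat a_{t,t'}=\widehat a_n(Z[t,t'],0)$, which is symmetric in $t,t'$. The quantity (2.7) lies between $\min_t\widehat a_{t,t_*}$ and $\max_{t'}\widehat a_{t_*,t'}$. Its error is therefore at most $\max_{t'}|\widehat a_{t_*,t'}-a|$.

Each $Z[t_*,t']$ follows the corresponding $\mu$, with uniform constants, so (4.10) and (4.11) hold. If $s=i+j\tau\le R$, then $z=i+jt_*$ belongs to $Z[t_*,t']$. By (4.5),
$$|\Phi(s)|\le C|s-z|/s\le C/n.$$
Also $\kappa\le1/\tau+1/\tau_1+C/n$. Lemma 4.4 holds for all $t'$ with the same $\Delta_n$, and the first assertion follows.

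**Lower bound.** Put $R=\pi^{-1}\sqrt{\tau_1\ln n}-B'\ln\ln n$. There are irrational $t,t'\in[\tau_1,\tau_1+1/R]$ such that
$$\|qt+q't'\|\ge R^{-4}\quad\text{for all integers with }0<\max(|q|,|q'|)\le R/\tau_1+1.\tag{4.17}$$
Indeed, each of the $O(R^2)$ pairs $(q,q')$ excludes a proportion $O(R^{-3})$ of the square of possible $(t,t')$.

Take $Z^t$ and $Z^{t'}$ from Lemma 4.6. Translating by $t'$ changes the counting function of $Z^{t'}$ by $O(\min(1+x,R))$. So $Z^t\cup(t'+Z^{t'})$ follows $\mu_{\kappa,R}$ with
$$\kappa=\frac1t+\frac1{t'}\in\Big[\frac2{\tau_1}-\frac CR,\ \frac2{\tau_1}\Big].$$
Let $Z_0$ and $Z_1$ be the parts of $Z^t$ and $t'+Z^{t'}$ in $(0,R^2]$. Every point of $Z_1$ involves a positive multiple of $t'$. By (4.17), the sets are disjoint and the points of $Z=Z_0\cup Z_1$ are at least $R^{-4}$ apart.

Consequently $g(z,z')\le\ln(2R^6)$ for distinct $z,z'\in Z$. Lemma 4.1 and (4.3) give
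$$\sum_{z'\ne z}g(z,z')\le\lambda+CR\ln R.$$
For large $B'$ this implies $P+\sum|d_z|=o(\sqrt n)$ in Lemma 4.5. By (4.2),
$$2\ln P=\frac{\pi\kappa R}{\gamma_1}+O(\ln R)=\frac2{\gamma_1}\sqrt{\frac{\ln n}{\tau_1}}+O(\ln\ln n).$$
Lemma 4.5(b) completes the proof. □
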